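# A short proof of the large sample error bound for the iterative adaptive Gaussian mixture smoother

Claude

*Autonomous unpublished manuscript*

**Abstract** Stordal bounded the mean absolute error of the iterative adaptive Gaussian mixture smoother by a sampling term of order $N^{-1/2}$ plus the prior error times a product of weight shrinkage factors. We give a short proof of this theorem from one algebraic identity. As in the original proof, the test function and the likelihood are smooth and bounded, the kernels are symmetric with finite variance, and the importance weights and the moments of the scaled linear update are bounded uniformly in the sample size $N$. Two of the original conditions are not needed, and the weight bound may fail with probability $O(N^{-1/2})$. The constant is explicit.

**Keywords** Bayesian estimation · Gaussian mixtures · Iterative importance sampling · Error bounds

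**Mathematics Subject Classification (2020)** 65C05 · 62F15

## 1 Introduction

In many Bayesian inverse problems, each evaluation of the likelihood requires an expensive simulation. Samples are then small, and importance weights tend to concentrate on a few particles. The adaptive Gaussian mixture filter [9] counters this by moving the particles with a damped Kalman update and shrinking the weights towards uniform ones. Stordal [7] introduced an iterated batch version, the iterative adaptive Gaussian mixture smoother (IAGS). His main theorem bounds its error in terms of the sample size and the number of iterations.

Related methods are well studied. Bounds for self-normalized importance sampling are found in [2, 3], and kernel estimates as proposals are treated in [1, 4]. The large sample behavior of the adaptive Gaussian mixture filter is analyzed in [8], and that of reweighted ensemble Kalman filters in [5]. The standard importance sampling bounds do not apply directly to IAGS, whose weights use a smoothed likelihood and are evaluated before the particles move.

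The only proof of the IAGS bound that we know is the one in [7]. It introduces a second particle system and an intermediate random measure. It then compares ratios with random denominators twice, and the second comparison assumes that the average weight stays away from zero.

Here, we write the error of one iteration as a sum in which the total weight never appears as a denominator. Each term is bounded by the variance of a sample mean or by Taylor's formula. This removes the auxiliary objects, the lower bound on the average weight, and a condition linking the second derivatives of the likelihood to the proposal. The identity is a variant of a standard device for normalized weights [2, 3], also present in [7]. The saving comes from applying it once, directly to the output of the algorithm.

Section 2 recalls the algorithm, and Section 3 states the assumptions and results. Section 4 compares the two proofs and discusses the implemented algorithm and an example. Section 5 is a summary, and the proofs of the results are in the Appendix.

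## 2 Bayesian estimation

Let $X\in\mathbb R^d$ have prior density $\mu$, and let $y\in\mathbb R^{n_y}$ be an observation of $\mathcal G(X)$ with additive noise of positive definite covariance $R$. For a density or measure $q$, we write $q(f)$ for the integral of $f$. With $g$ the likelihood, the posterior density is

$$\pi=\mu g/C,\qquad C=\mu(g)>0 .$$

### 2.1 Iterative adaptive Gaussian mixture smoother

Fix a number of iterations $J$, a bandwidth $h$, and deterministic factors $\alpha_j\in(0,1]$, and put $\beta_j=1-\alpha_j$. Let $K$ and $\tau$ be kernels. If $U$ has law $K$, then $K_h$ is the law of $hU$, and likewise for $\tau_h$. The smoothed likelihood is $\widehat g=g*\tau_h$.

In [7], this convolution is taken in the data variable $\mathcal G(x)$ in the algorithm, and in $x$ in the proof. We allow either choice. Derivatives of $g$ refer to the variable of convolution.

Start from $\widehat\Psi_0^N=\mu$. Iteration $j$ has three steps.

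1. Given the past, draw $X_j^1,\dots,X_j^N$ independently from $q_j$, where $q_1=\mu$ and $q_j=\widehat\Psi_{j-1}^N*K_h$ for $j\ge2$.

2. Put $Z_j^i=(X_j^i,\mathcal G(X_j^i))$, and let $H$ be the projection on the second block. For a covariance matrix $\Sigma_j$, which may depend on the sample, let
$$\delta_j^i=\Sigma_jH^T(h^2H\Sigma_jH^T+R)^{-1}(y-HZ_j^i).$$
The updated particle $\widehat X_j^i$ is the first block of $Z_j^i+h^2\delta_j^i$.

3. Let $\widehat W_j^i\propto(\mu\widehat g/q_j)(X_j^i)$ be normalized weights, taken uniform if all these numbers vanish. The output is the probability measure
$$\widehat\Psi_j^N(f)=\sum_{i=1}^N\Big(\alpha_j\widehat W_j^i+\frac{\beta_j}{N}\Big)f(\widehat X_j^i).$$

## 3 Large sample asymptotics of IAGS

An ideal iteration would replace a fraction $\alpha_j$ of the current estimate by the posterior. We study the deviation from this ideal,

$$r_j\overset{\text{def}}{=}\widehat\Psi_j^N(f)-\alpha_j\pi(f)-\beta_j\widehat\Psi_{j-1}^N(f).\tag{3.1}$$

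We bound $r_j$ directly and then sum over the iterations.

### 3.1 Assumptions and definitions

We write $\|\cdot\|$ for the supremum norm, using the Euclidean norm for gradients and the operator norm for Hessians. The labels follow [7], whose assumption A5 is not needed. The constants do not depend on $N$ or on $j\le J$.

**A1** The function $f\not\equiv0$ is bounded and has bounded continuous derivatives of first and second order.

**A2** The scaled updates satisfy $\mathbf E|\delta_j^i|^2\le M^2$.

**A3** The kernels $K$ and $\tau$ are symmetric probability densities with $\int|u|^2K(u)\,du\le\kappa$ and $\int|u|^2\tau(u)\,du\le\kappa$.

**A4** For some $\rho\ge1$ and $p\ge0$, the event $\Omega_j=\{\pi\le\rho q_j\text{ almost everywhere}\}$ has probability at least $1-p/\sqrt N$.

**A6** The likelihood $g$ is bounded and twice differentiable, with bounded derivatives of both orders.

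The weight bound $\|\mu g/q_j\|\le C_1^j$ of [7] is the case $p=0$, $\rho=\max_jC_1^j/C$ of A4. We omit the other half of the original A4, a bound on $\mu D^2g/q_j$.

**Remark 1** In [7], A2 is printed as finiteness of the second moment of the increment $h^2\delta_j^i$. It is used in [7, Eq. A.21] as a bound on the moments of $\delta_j^i$ that is independent of $h$, and we have stated it in that form.

Finiteness for each $N$ would not suffice. Take $d=n_y=J=1$, $\mathcal G=0$, $y=R=1$, a standard Gaussian prior, and
$$\Sigma_1=\begin{pmatrix}2h^{-4}&h^{-2}\\h^{-2}&1\end{pmatrix}.$$
Then $\pi=\mu$, but every particle moves by $1/(1+h^2)$, so the error for $f=\sin$ does not tend to zero.

### 3.2 Main results

Define
$$B=2\sqrt\rho+2p+\frac{\kappa\|D^2g\|}{C}+\frac{\rho M\|Df\|+\frac12\kappa\|D^2f\|}{\|f\|}.$$
Like the constant in [7], $B$ depends on $f$.

**Lemma 1** *Under A1–A4 and A6, with $h=N^{-1/4}$, we have $\mathbf E|r_j|\le\|f\|B/\sqrt N$ for $1\le j\le J$.*

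Thus each iteration adds an error of order $N^{-1/2}$. Later iterations multiply it by the factors $\beta_k$, which gives the theorem.

**Theorem 1** *Under A1–A4 and A6, with $h=N^{-1/4}$, we have for $1\le j\le J$*
$$\mathbf E\big|\widehat\Psi_j^N(f)-\pi(f)\big|\le\frac{\|f\|B}{\sqrt N}\Big(1+\sum_{\ell=1}^{j-1}\prod_{k=\ell+1}^j\beta_k\Big)+|\mu(f)-\pi(f)|\prod_{k=1}^j\beta_k .$$

This is the inequality of [7, Theorem 1], where it is stated for large $N$. Our proof treats one $N$ at a time, so the inequality holds at every $N$ for which the assumptions hold.

## 4 Comparison with the original proof and implementation

The proof in [7] passes from $\widehat\Psi_j^N$ to a weighted sample without the linear update, then to an intermediate measure, and then to $\pi$. The sampling step could be shortened by quoting [2, Theorem 2.1], but the comparison of the two weighted samples would remain. Two observations make that comparison unnecessary.

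First, the weighted deviations from a weighted mean sum to zero, whatever the scale of the weights. We can therefore scale the weights by the constant $C$ instead of their random average. This removes the lower bound A5.

Second, the effect of smoothing the likelihood is only needed on average over the particles, and in that average the proposal density cancels. The same mechanism makes a posterior stable under perturbations of the likelihood [10]. No pointwise comparison of the weights is required, and hence no bound on $\mu D^2g/q_j$.

Both proofs treat the second moments of the kernels as constants. In the implementation of [7], the kernels are Gaussian with covariances estimated from the sample. The following supplement, which is not used for Theorem 1, covers such kernels.

**Proposition 1** *Let the noise be Gaussian, let $N\ge2$, and let $\Sigma_j$ be the sample covariance of the $Z_j^i$. Replace A3 by the following conditions at iteration $j$:*

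- *$\tau$ is the centered Gaussian law on the data space with covariance $H\Sigma_jH^T$;*
- *$K$ is a symmetric density determined by earlier iterations, with $\mathbf E\int|u|^2K(u)\,du\le\kappa$.*

*Then, under A1, A2 and A4, the conclusions of Lemma 1 and Theorem 1 hold with another constant $B$ independent of $N$.*

### 4.1 The weight bound in a simple model

We allow $p>0$ because an almost sure weight bound, uniform in $N$, is too much to ask after the first iteration. Assume A3, and let $\Sigma_1$ be fixed or the sample covariance. Take a ball $U$ with $\mu(U)>0$, so small that the concentric ball $2U$ of twice the radius has $\pi(2U)\le1/2$.

With positive probability, all $X_1^i$ lie in a fixed subset of $U$ on which $\mathcal G$ is bounded. They then move by $O(h^2)$, and by Chebyshev's inequality $q_2$ has mass $O(h^2)$ outside $2U$. Hence, for any fixed $\rho$, we have $\mathbf P(\Omega_2)<1$ when $N$ is large.

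With $p>0$, the assumptions can hold for any fixed $J$. Let $d\le3$, let $\mu$ be uniform on the unit cube, and let $\mathcal G$ be bounded. Take Gaussian noise, fixed Gaussian kernels with $\tau$ on the data space, fixed $\Sigma_j$, and fixed $\alpha_j<1$. Then A2, A3 and A6 are immediate.

To check A4, divide the cube into $n^d$ equal cubic cells, where $n=\lceil1/h\rceil$. Suppose that $q_j\ge c_j>0$ on the cube, as is true for $j=1$. By Chernoff's bound, every cell receives at least $c_jNn^{-d}/2$ particles, except with conditional probability at most $n^d\exp(-c_jNn^{-d}/8)$. This is $O(N^{-1/2})$, since $Nn^{-d}\ge N^{1/4}/8$.

Each particle has weight at least $\beta_j/N$ and ends within $O(h)$ of every point of its cell. It therefore contributes at least a positive constant times $(Nh^d)^{-1}$ to $q_{j+1}$ on that cell. Hence $q_{j+1}\ge c_{j+1}>0$ on the cube, with $c_{j+1}$ independent of $N$. Since $\pi$ is bounded and vanishes off the cube, A4 follows by induction.

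## 5 Summary and conclusions

We have derived Stordal's error bound from one identity and four elementary estimates. The proof needs no second particle system and no lower bound on the average weight. It retains the smoothness conditions, the uniform moment bound on the scaled update, and a relaxed form of the weight bound. The last is a real restriction: we have verified it in a model with $d\le3$, and we do not claim that it holds in high dimension.

## Appendix: Proofs

### Proof of Lemma 1

We use the usual kernel bias estimate (see, e.g., [6]). If $k$ is a symmetric probability law with finite variance, the linear term in Taylor's formula for $\varphi(x-hu)$ integrates to zero, so
$$\|\varphi*k_h-\varphi\|\le\tfrac12h^2\|D^2\varphi\|\int|u|^2\,k(du).\tag{A.1}$$

Fix $j$ and drop it from the notation where possible. On $\{q>0\}$, define
$$w=\frac{\mu g}{Cq}=\frac{\pi}{q},\qquad \widehat w=\frac{\mu\widehat g}{Cq},\qquad v=\alpha w+\beta .$$
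Let $\langle\cdot\rangle$ denote the average over $i=1,\dots,N$, where $f,w,\widehat w,v$ are evaluated at $X^i$ and $\widehat f$ stands for $f(\widehat X^i)$.

The weighted mean $m=\sum_i\widehat W^if(\widehat X^i)$ satisfies $|m|\le\|f\|$ and $\langle\widehat w(\widehat f-m)\rangle=0$. Therefore
$$\widehat\Psi_j^N(f)=\alpha m+\beta\langle\widehat f\rangle=\langle v\widehat f\rangle+\alpha m\big(1-\langle w\rangle\big)+\alpha\big\langle(\widehat w-w)(\widehat f-m)\big\rangle .\tag{A.2}$$

The event $\Omega$ is determined by the earlier iterations. On it, $q(vf)=\alpha\pi(f)+\beta q(f)$. By (3.1) and (A.2), $r_j$ is then the sum of the four terms below. We write $\mathbf E_\Omega[\,\cdot\,]=\mathbf E[\mathbf 1_\Omega\,\cdot\,]$.

*Sampling.* On $\Omega$, both $v$ and $w$ lie in $[0,\rho]$ and have mean 1 under $q$, so their second moments are at most $\rho$. Given the past, the $X^i$ are i.i.d. The formula for the variance of a sample mean gives
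$$\mathbf E_\Omega\big|\langle vf\rangle-q(vf)+\alpha m(1-\langle w\rangle)\big|\le2\|f\|\sqrt{\rho/N}.$$

*Linear update.* Since $v\le\rho$ on $\Omega$ and $|\widehat X^i-X^i|\le h^2|\delta^i|$,
$$\mathbf E_\Omega\big|\langle v(\widehat f-f)\rangle\big|\le\rho M\|Df\|h^2 .$$

*Smoothing of the likelihood.* Since $\mathbf E\langle\mu/q\rangle\le1$, estimate (A.1) gives
$$\mathbf E_\Omega\big|\alpha\langle(\widehat w-w)(\widehat f-m)\rangle\big|\le\frac{2\|f\|\,\|\widehat g-g\|}{C}\le\frac{\kappa\|f\|\,\|D^2g\|}{C}h^2 .$$

*Smoothing of the proposal.* For $j\ge2$, we have $q(f)=\widehat\Psi_{j-1}^N(f*K_h)$, so (A.1) gives
$$\big|\beta\big(q(f)-\widehat\Psi_{j-1}^N(f)\big)\big|\le\tfrac12\kappa\|D^2f\|h^2 .$$
For $j=1$, this term is zero.

Finally, $|r_j|\le2\|f\|$ always, so the complement of $\Omega$ contributes at most $2p\|f\|/\sqrt N$. Adding these bounds with $h^2=N^{-1/2}$ proves the lemma. □

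### Proof of Theorem 1

By (3.1), the error $e_j=\widehat\Psi_j^N(f)-\pi(f)$ satisfies $e_j=\beta_je_{j-1}+r_j$. Hence
$$e_j=\big(\mu(f)-\pi(f)\big)\prod_{k=1}^j\beta_k+\sum_{\ell=1}^jr_\ell\prod_{k=\ell+1}^j\beta_k .$$
Take absolute values and expectations, and apply Lemma 1. □

### Proof of Proposition 1

A Gaussian likelihood satisfies A6 in the data variable. Only the two smoothing estimates involve the kernels, and the one for the proposal now holds in expectation. Put $S=H\Sigma_jH^T$. By (A.1), $\|\widehat g-g\|\le\frac12h^2\|D^2g\|\operatorname{tr}S$. It therefore suffices to bound $\mathbf E_\Omega[\langle\mu/q\rangle\operatorname{tr}S]$ uniformly in $N$.

Rescale the data so that $R=I$, which changes only the constants, and put $A=S(I+h^2S)^{-1}$. The sample covariance of the vectors $H\delta^i=A(y-\mathcal G(X^i))$ is $ASA$, so A2 gives $\mathbf E\operatorname{tr}(ASA)\le2M^2$. Each eigenvalue $s\ge1$ of $S$ satisfies $s/(1+h^2s)\ge1/2$. Thus
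$$\mathbf E\operatorname{tr}S\le n_y+4\,\mathbf E\operatorname{tr}(ASA)\le n_y+8M^2.\tag{A.3}$$

The mean $\pi(\mathcal G)$ exists because $|\mathcal G|g$ is bounded. Let $\psi=|\mathcal G-\pi(\mathcal G)|^2$. Since $(N-1)\operatorname{tr}S\le\sum_k\psi(X^k)$, conditional independence gives
$$\mathbf E_\Omega[\langle\mu/q\rangle\operatorname{tr}S]\le\frac{\mu(\psi)}{N-1}+\mathbf E_\Omega\,q(\psi).$$

Given the past, $\operatorname{tr}S$ has mean $V=q(|\mathcal G-q(\mathcal G)|^2)$. In particular, (A.3) with $j=1$ shows that $\mu(\psi)<\infty$. On $\Omega$, Jensen's inequality and $\pi\le\rho q$ give $|\pi(\mathcal G)-q(\mathcal G)|^2\le\rho V$, so $q(\psi)\le(1+\rho)V$. By (A.3), $\mathbf E_\Omega\,q(\psi)\le(1+\rho)(n_y+8M^2)$, as required. □
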